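# Linear Programming in Nearly Linear Time via Learned Primal-Dual Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned warm starts provably accelerate classical algorithms for matchings and flows, but these problems can now be solved in almost linear time without predictions. General linear programming is different. With $n$ variables, the best known algorithms take matrix multiplication time $n^\omega$, and existing warm-start guarantees do not improve on this.

We show that learning overcomes this barrier. Suppose that the constraint matrix is fixed while the costs and right-hand sides vary. For each primal variable and its dual slack, we predict which of the two is positive and roughly how large it is. Suppose that $k$ of these guesses are wrong, and that the true values exceed the predicted ones by at most a constant factor on average. After preprocessing the prediction once, we solve each new instance to high accuracy in $\tilde O(n^2+nk^{\omega-1})$ operations per bit of accuracy. This is nearly linear in the size of a dense square constraint matrix for $k\le n^{0.72}$, and for $k\le\sqrt n$ without fast matrix multiplication. The bound requires no assumption on degeneracy or on the conditioning of the matrix. The predictions can be learned from $\tilde O(n^{1.5})$ samples, and the results extend to convex quadratic programs.

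## 1 Introduction

An optimization problem is often solved many times on similar data, and it is natural to hope that old solutions make new ones cheaper to find. Dinitz, Im, Lavastida, Moseley and Vassilvitskii [10] proved this for weighted bipartite matching. They learn dual prices from past instances and bound the running time of the Hungarian method by the error of those prices. They also ask which other problems have predictions that are both learnable and useful.

Answers are now known for several graph problems [5, 9, 22]. Meanwhile, minimum-cost flow was solved in almost linear time [6]. For matchings and flows with polynomially bounded data, predictions can therefore no longer gain a polynomial factor over the best worst-case algorithm.

There is room for such a gain in general linear programming, where warm starts are routine in practice. The worst-case cost is about $n^\omega$, the cost of inverting a matrix, while the input has size at most about $n^2$. The usual methods do not close this gap. The simplex method can take exponentially many pivots from a basis adjacent to the optimal one [16], and a single factorization in an interior point method already costs $n^\omega$.

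Our goal is to solve linear programs from predictions in less time than one factorization. The three challenges identified in [10] then take the following form.

1. **Feasibility.** Repairing a point so that it satisfies the equations requires a matrix inverse adapted to the magnitudes of the solution. We have no time to compute one.
2. **Optimization.** We do not know which guesses are wrong. In an ill-conditioned program a few wrong guesses can make many constraints look violated, or can nearly cancel and leave almost no trace.
3. **Learnability.** Every nonzero coordinate of the solution typically changes between instances. The error measure must tolerate this.

### 1.1 Our Contributions

In an optimal solution, at most one of the primal variable $x_j^*$ and the dual slack $s_j^*$ is positive. Our prediction names one of the two and guesses its value. Let $\rho_j$ be the true value of the named variable divided by the guess. We measure the error by

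$$k=\#\{j:\rho_j<1/2\},\qquad \Lambda=1+\frac1n\sum_j\rho_j .$$

Thus $k$ counts the guesses that are much too large, including those that name a variable which is zero. The quantity $\Lambda$ measures the average factor by which the guesses are too small. A variable that was predicted to be zero may take any value.

Let $R$ bound the entries of an optimal solution, let $\epsilon$ be the accuracy, and put $L=\log(nR/\epsilon)$.

**Theorem 1 (Informal).** *Fix any constraint matrix with $n$ columns.*

- *From $\tilde O(n^{1.5})$ solved instances drawn from an unknown distribution, one can learn a prediction whose expected loss is within a constant factor of the best possible.*
- *The prediction is preprocessed once, in time $\tilde O(n^\omega L)$.*
- *Afterwards, any instance is solved to accuracy $\epsilon$ in expected time*
$$\tilde O\big(\min\{\Lambda n^2+nk^{\omega-1},\ n^\omega\}\cdot L\big).$$

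For $\Lambda=O(1)$ and $k\le n^{1/(\omega-1)}$ the time is $\tilde O(n^2L)$, the cost of polylogarithmically many matrix-vector products per bit of accuracy. This range is $k\le\sqrt n$ with schoolbook multiplication and includes $k\le n^{0.72}$ with $\omega<2.372$ [2]. The exponent $9/4$ announced in [19] would extend it to $k\le n^{0.79}$. For $\Lambda=O(1)$ we gain a polynomial factor over $n^\omega$ whenever $k\le n^{1-\Omega(1)}$. Nondegenerate programs are solved exactly (Corollary 12).

The requirement on the prediction is mild. An integral prediction with $\ell_1$ error $\eta$ has $k\le2\eta$ and $\Lambda\le2+\eta/n$. Beyond this, every coordinate may be off by a factor of two. In comparison, the speed-up in [10] needs all but $o(\sqrt n)$ prices to be exactly right.

The preprocessing cannot be dropped without a faster algorithm for linear systems. For invertible $A$ and small $t$, the all-ones prediction for $Ax=A\mathbf 1+tb$ has $k=0$ and $\Lambda\le3$, and the solution reveals $A^{-1}b$.

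The main idea is to use the prediction to decide in advance which matrices will have to be inverted. The algorithm measures each variable in some unit, and the prediction supplies a sequence of such units whose inverses we store. At run time, a multiplicative process finds the variables whose units need to change. It selects only $\tilde O(k+1)$ of them at a time, so a low-rank correction of a stored inverse suffices.

### 1.2 Related Work

**Linear Programming:** Cohen, Lee and Song [8] reached the matrix multiplication time known at that date; see also [3, 13]. A recent preprint [28] obtains $n^{\omega+o(1)}$ per bit for every value of $\omega$. It uses a single matrix inverse to set up a nonlinear fixed-point equation. Each phase of our algorithm also works with a single inverse. We claim no novelty for that feature or for the worst-case bound. Our contribution is to move the inversions to training time despite the errors in the prediction.

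**Algorithms with Predictions:** The bounds of [10] were sharpened and extended to shortest paths, flows and discrete convex minimization [5, 9, 22], and the learning guarantees were improved in [14]. For linear programs, [23, 26] learn a subspace in which to optimize. This helps when the solutions lie in or near a subspace of low dimension, which we do not assume. Active sets and starting points have also been learned [18, 20, 24], without a running time guarantee of the kind sought here.

**Comparison to Classical Warm Starts:** Warm-started interior point methods [12, 27] save iterations after a small perturbation, but still factor new matrices. Splitting methods can reuse a stored factorization [25], but their iteration bounds depend polynomially on $1/\epsilon$ or on condition measures of the instance.

**Techniques:** Finding a small important set by reweighting goes back to Clarkson [7], and our potential is of the kind used for exponentiated gradient [15]. The parametrization $(e^\theta,e^{-\theta})$ and the use of monotonicity in Lemma 4 follow Permenter [21]. Lazy updates over dyadic intervals, and sketches for detecting them, come from robust interior point methods [4, 11, 17].

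### 1.3 Roadmap

Section 2 gives definitions. Section 3 treats feasibility, optimization and learning in turn. Section 4 covers quadratic programs.

## 2 Preliminaries

**Notation:** Products, quotients, inequalities and scalar functions apply to vectors entrywise, and $\|\cdot\|$ is the Euclidean norm. We count operations on real numbers, including square roots and exponentials, at unit cost. We fix any $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence inverted, in $O(n^\omega)$ operations. The notation $\tilde O$ hides factors polynomial in $\log n$ and $\log L$.

**Linear Programs:** Let $A$ have full row rank and $n$ columns. An instance $(b,c)$ is the pair of programs

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge 0\}.$$

Let $\mathcal A$ be the affine space of pairs $(x,s)$ with $Ax=b$ and $s=c-A^\top y$ for some $y$. An *optimal pair* is a nonnegative $(x^*,s^*)\in\mathcal A$ with $\langle x^*,s^*\rangle=0$. Any two points of $\mathcal A$ satisfy

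$$\langle x-x',\,s-s'\rangle\ge0. \tag{1}$$

In fact equality holds, but we only use the inequality. It implies that the duality gap $\langle x,s\rangle$ is convex on $\mathcal A$.

We assume that some optimal pair has all entries at most $R$, where $R\ge2$ is a known power of two. We fix any such pair $(x^*,s^*)$. It need not be unique or basic.

**Accuracy:** For $0<\epsilon\le1$, an *$\epsilon$-solution* is a pair $(x,s)\in\mathcal A$ with $x,s\ge-\epsilon$ and $\langle x,s\rangle\le\epsilon$. Its objective value is within $2nR\epsilon$ of the optimum, because

$$-nR\epsilon\le\langle s^*,x-x^*\rangle\le c^\top x-c^\top x^*\le\langle s,x-x^*\rangle\le\epsilon+nR\epsilon. \tag{2}$$

**Norm Estimation:** Let $v$ be a fixed vector and let $\Phi$ have $r$ rows of independent uniform $\pm r^{-1/2}$ entries. Then $\|\Phi v\|$ is within a factor of two of $\|v\|$ with probability at least $1-2e^{-\Omega(r)}$ [1].

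## 3 Faster Linear Programming

**Definition 2.** A *prediction* is a pair $(\hat x,\hat s)$ such that, for each $j$, one of $\hat x_j,\hat s_j$ lies in $[1/R,R]$ and the other is zero. Put $\rho_j=x_j^*/\hat x_j$ if $\hat x_j>0$, and $\rho_j=s_j^*/\hat s_j$ otherwise. Index $j$ is *wrong* if $\rho_j<1/2$. We let $k$ be the number of wrong indices and $\Lambda=1+\frac1n\sum_j\rho_j$.

**Theorem 3.** *Given $A$, $R$, $\epsilon$ and a prediction, one can build in time $\tilde O(n^\omega L)$ a table of size $\tilde O(n^2L)$ with the following property. Given any instance $(b,c)$ that has an optimal pair with entries at most $R$, a Las Vegas algorithm using the table finds an $\epsilon$-solution in expected time*

$$\tilde O\big(\min\{\Lambda n^2+nk^{\omega-1},\ n^\omega\}\cdot L\big).$$

*The algorithm is not told $k$ or $\Lambda$.*

Sections 3.1 and 3.2 prove this theorem, and Section 3.3 shows how to learn the prediction.

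### 3.1 Restoring the Equations (Feasibility)

A *scaling at level* $\mu>0$ is a pair of positive vectors $X,S$ with $X_jS_j=\mu$ for all $j$. We call $X_j$ and $S_j$ the *units* of $x_j$ and $s_j$. The *scaled coordinates* of $(x,s)$ are $(x/X,s/S)$. Scaling divides the inner product in (1) by $\mu$, so (1) also holds in scaled coordinates. The *size* of a scaling is

$$\|x^*/X\|_1+\|s^*/S\|_1.$$

The algorithm will drive the level to zero while keeping the size $O(\Lambda n)$.

Let $w_j$ be the unit of the variable named by the prediction: $w_j=X_j$ if $\hat x_j>0$, and $w_j=S_j$ otherwise. The other unit is $\mu/w_j$, so $\mu$ and $w$ determine the scaling. The *predicted scaling* at level $\mu$ has

$$w=\hat w:=(\hat x+\hat s)/2.$$

When $w_j=\hat w_j$, the optimal value of the named variable is $2\rho_j$ in scaled coordinates. This is at least $1$ unless $j$ is wrong.

For a scaling, let $P$ be the orthogonal projection onto the row space of $A\,\mathrm{diag}(X)$. It takes $O(n^\omega)$ time to compute and does not depend on $(b,c)$. In scaled coordinates, the linear space parallel to $\mathcal A$ is

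$$\{((I-P)v,\ Pv):v\in\mathbb R^n\}. \tag{3}$$

The table contains $P$ for the predicted scaling at each level $R^24^{-i}$, for $0\le i\le O(L\log n)$. It also contains a right inverse of $A$. This gives a point $(x^\circ,s^\circ)\in\mathcal A$, with $s^\circ=c$, in $O(n^2)$ time.

The next lemma moves an arbitrary trial pair $(\xi,\sigma)$ into $\mathcal A$. All its vectors are in scaled coordinates.

**Lemma 4.** *For $\xi,\sigma\in\mathbb R^n$, define the correction*

$$d=\sigma-s^\circ+P(x^\circ+s^\circ-\xi-\sigma). \tag{4}$$

*Then the corrected pair $(\xi+d,\sigma-d)$ lies in $\mathcal A$. With $p=\xi-x^*$ and $q=\sigma-s^*$,*

$$\langle p-q,d\rangle\le\langle p,q\rangle-\|d\|^2\qquad\text{and}\qquad\|d\|\le\|p\|+\|q\|.$$

*Proof.* For $v=\xi+\sigma-x^\circ-s^\circ$, the corrected pair equals $(x^\circ,s^\circ)+((I-P)v,Pv)$. It lies in $\mathcal A$ by (3). Now (1) gives $\langle p+d,q-d\rangle\ge0$, which is the first inequality. That inequality is equivalent to $\|2d+p-q\|\le\|p+q\|$, which implies the second. ∎

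We will have to depart from the predicted scaling on some indices. If there are few of them, the stored matrix is still useful.

**Lemma 5.** *Suppose that two scalings at the same level agree outside a set $T$, where $|T|\le\kappa\le n$. Given the matrix $P_0$ of the first, one can write the matrix of the second as $P=P_1+VW$ in time $O(n^2+n\kappa^{\omega-1})$. Here $P_1,V,W$ are explicit, and $V$ has at most $\kappa$ columns.*

*Proof.* Let $D$ be the diagonal matrix of ratios of new to old units $X_j$, and let $E=D^2-I$. In the new coordinates, the space (3) consists of the pairs $(D^{-1}(I-P_0)v,\ DP_0v)$. The two members of such a pair sum to $D^{-1}(I+EP_0)v$. By (3) for the new scaling, a pair is determined by this sum. Hence $I+EP_0$ is invertible and $P=DP_0(I+EP_0)^{-1}D$.

Since $E$ vanishes outside $T$, the Woodbury identity gives the decomposition with

$$P_1=DP_0D,\qquad V=-D(P_0)_{\cdot T},\qquad W=\big(I+E_{TT}(P_0)_{TT}\big)^{-1}E_{TT}(P_0)_{T\cdot}D.$$

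Computing $W$ takes one inversion and $\lceil n/\kappa\rceil$ multiplications of order at most $\kappa$. ∎

### 3.2 Finding the Wrong Guesses (Optimization)

For now, suppose that we know integers $m\ge\Lambda n$ and $K\ge k$ with $m\le2n^2$ and $1\le K\le n$. The algorithm maintains a scaling and a set $T$ of indices on which it does not trust the prediction. This state is *valid* if the scaling has size at most $100m$ and $w_j=\hat w_j$ for all $j\notin T$.

A *phase* divides the level by four and preserves validity. It uses the function $u(\theta)=e^\theta+e^{-\theta}$ and the parameters

$$M=\lceil2\ln(2400m)\rceil,\quad B=2400mM,\quad h=\frac1{20B},\quad \tau=\frac{400M}{h},$$

$$U=\frac{4m}{K},\quad \gamma=\sqrt{\frac m{2B}},\quad \delta=\frac{\gamma}{2(1+\log_2\tau)}.$$

Note that $\tau=\tilde O(m)$, $U\ge4$, $\gamma\le0.1$ and $\ln B+0.1\le M$.

The prediction enters through two shift vectors, which change whenever $T$ does. We set $\alpha_j=1/2$ if $j\notin T$ and $\hat x_j>0$. We set $\beta_j=1/2$ if $j\notin T$ and $\hat s_j>0$. All other entries are zero. A *dyadic interval* is a set of steps of the form $\{(a-1)2^\ell+1,\dots,a2^\ell\}$.

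> **Algorithm 1: Phase** (in scaled coordinates)
>
> 1. Set $\theta\gets0$ and $\phi\gets0$ in $\mathbb R^n$.
> 2. For $t=1,\dots,\tau$:
>    - Set $\xi\gets e^{\phi}+\alpha$ and $\sigma\gets e^{-\phi}+\beta$. Let $d^t$ be their correction (4).
>    - Set $\theta\gets\theta+hd^t$.
>    - Find all $j$ such that $\big|h\sum_{t'\in J}d_j^{t'}\big|\ge\delta/\sqrt{u(\phi_j)}$ for some dyadic interval $J$ ending at $t$.
>    - *Refresh* each such $j$. First, if $j\notin T$ and $u(\theta_j)\ge U$, add $j$ to $T$ and reset $\theta_j\gets0$. Then, in every case, set $\phi_j\gets\theta_j$.
> 3. Let $(\bar x,\bar s)$ be the average of the $\tau$ corrected pairs, converted to the original coordinates. Let $\lambda$ be the average of the $\tau$ vectors $e^\phi$ used to form $\xi$.
> 4. Pass to level $\mu/4$. For $j\in T$, set $X_j'=\lambda_jX_j/2$ and $S_j'=S_j/(2\lambda_j)$. For $j\notin T$, keep $w_j=\hat w_j$. Return $(\bar x,\bar s)$.

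The shifts act as a test of the prediction. On a trusted index, they hold the trial value of the named variable above $1/2$. This is harmless when the optimal value is at least $1$. If instead the complementary variable is large, the shift causes persistent corrections, and some $\theta_j$ drifts until its index joins $T$. Each such event consumes a fixed amount of potential, so few indices join.

#### 3.2.1 Analysis of a Phase

Lemmas 6–9 assume that the phase starts in a valid state. In their proofs, $x^*$ and $s^*$ are in the scaled coordinates of the phase, and a bar denotes an average over its $\tau$ steps. We first check that the lazy copy $\phi$ stays close to $\theta$.

**Lemma 6.** *At the start of every step, $|\theta_j-\phi_j|\le\gamma/\sqrt{u(\phi_j)}$ for all $j$, and $u(\phi_j)<U$ for all $j\notin T$.*

*Proof.* We have $\theta_j=\phi_j$ initially and after each refresh of $j$. The steps since the last such moment split into at most $2(1+\log_2\tau)$ dyadic intervals. None triggered a refresh, so each moved $\theta_j$ by less than $\delta/\sqrt{u(\phi_j)}$. This proves the first claim. The second follows from the refresh rule and $u(0)=2<U$. ∎

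The following lemma is the core of the analysis. In each step, put

$$H=\langle\xi,s^*\rangle+\langle\sigma,x^*\rangle\ge0.$$

**Lemma 7.** *The following hold.*

- *(a) In every step, $\sum_ju(\phi_j)\le1.25B$.*
- *(b) The average of $H+\|d\|^2$ is at most $10m$.*
- *(c) At most $1000KM$ indices join $T$.*
- *(d) $|\bar d_j|\le1/200$ for all $j$.*

*Proof.* Let $Z=\sum_ju(\theta_j)$. We show by induction that $Z\le B$ at the start of every step. Initially $Z=2n$.

Consider a step that starts with $Z\le B$. Since $|u'|\le u=u''$, the function $u$ varies by a factor of at most $1.25$ on an interval of length $0.1$. Lemma 6 therefore gives (a) for this step. It also shows that $f=u'(\theta)-u'(\phi)$ satisfies $|f_j|\le1.25\gamma\sqrt{u(\phi_j)}$. Hence

$$\|f\|^2\le1.25^3\gamma^2B\le m.$$

By Lemma 4 and validity, $\|d\|\le1.25B+n/2+100m\le2B$. Thus $h|d_j|\le0.1$ for all $j$. By Taylor's theorem, adding $hd$ to $\theta$ increases $Z$ by at most

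$$h\langle u'(\theta),d\rangle+h^2B\|d\|^2\le h\Big(\langle u'(\phi),d\rangle+m+\tfrac14\|d\|^2+\tfrac1{20}\|d\|^2\Big). \tag{5}$$

Here we used $\langle f,d\rangle\le\|f\|^2+\|d\|^2/4$.

Let $g=x^*-s^*-\alpha+\beta$. In the notation of Lemma 4, we have $u'(\phi)=p-q+g$ and $\langle p,q\rangle=\langle\xi,\sigma\rangle-H$. That lemma gives

$$\langle u'(\phi),d\rangle\le\langle\xi,\sigma\rangle-H-\|d\|^2+\langle g,d\rangle. \tag{6}$$

Since $\alpha_j\beta_j=0$, we have $\langle\xi,\sigma\rangle=n+\langle\alpha,\sigma\rangle+\langle\beta,\xi\rangle$. Take an index with $\alpha_j=1/2$. If it is not wrong, then $x_j^*\ge1$, so $\alpha_j\sigma_j\le x_j^*\sigma_j/2$. If it is wrong, then $\alpha_j\sigma_j\le U/2$ by Lemma 6. Indices with $\beta_j=1/2$ are symmetric. Therefore

$$\langle\xi,\sigma\rangle\le n+H/2+kU/2\le3m+H/2. \tag{7}$$

When an index joins $T$, its reset lowers $Z$ by at least $U-2\ge U/2$. Suppose that the first $t$ steps all start with $Z\le B$, and that $r$ indices join $T$ during them. Combining (5)–(7) and summing over these steps, the value of $Z$ after step $t$ satisfies

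$$Z+\frac{rU}2+\frac h2\sum\big(H+\|d\|^2\big)\le2n+4mht+h\sum\langle g,d\rangle.$$

It remains to bound the last sum. During these steps, every value of $\theta_j$ has magnitude at most $\ln B+0.1\le M$. Each coordinate is reset at most once, so $|h\sum d_j|\le2M$. The part of this sum accumulated while $j\notin T$ has magnitude at most $M$. Hence $h\sum\langle g,d\rangle\le200mM+nM/2$. As $ht\le400M$, we obtain

$$Z+\frac{rU}2+\frac h2\sum\big(H+\|d\|^2\big)\le2000mM\le B.$$

This completes the induction. Taking $t=\tau$ gives (b) and (c). Dividing $|h\sum d_j|\le2M$ by $h\tau=400M$ gives (d). ∎

**Lemma 8.** *The phase ends in a valid state. In the original coordinates, its output lies in $\mathcal A$ and satisfies*

$$\bar x\ge1.2X'-0.75X,\qquad \bar s\ge1.2S'-0.75S,\qquad\langle\bar x,\bar s\rangle\le\mu B^2.$$

*Proof.* Let $\bar H_j=\bar\xi_js_j^*+\bar\sigma_jx_j^*$. These numbers sum to at most $10m$ by Lemma 7(b). We have $\bar x_j=X_j(\bar\xi_j+\bar d_j)$ and $\bar s_j=S_j(\bar\sigma_j-\bar d_j)$.

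Suppose that $j\in T$ at the end of the phase. Then $\bar\xi_j\ge\lambda_j$, and $\bar\sigma_j\ge1/\lambda_j$ by Jensen's inequality. The contribution of $j$ to the new size is

$$2x_j^*/\lambda_j+2\lambda_js_j^*\le2\bar H_j.$$

By Lemma 7(d), $\bar x_j\ge2X_j'-X_j/200$ and $\bar s_j\ge2S_j'-S_j/200$.

Now suppose that $j\notin T$, and by symmetry that $\hat x_j>0$. Then $X_j'=X_j$, $S_j'=S_j/4$ and $\bar\xi_j\ge1/2$. The contribution of $j$ to the new size is

$$2\rho_j+4s_j^*\le2\rho_j+8\bar H_j.$$

Also $\bar x_j\ge0.495X_j$ and $\bar s_j\ge-S_j/200$.

In both cases the stated lower bounds follow. The new size is at most $2m+80m$, so the state is valid.

Finally, each corrected pair lies in $\mathcal A$ and has scaled gap at most $\|\xi+\sigma\|^2/4\le B^2$, by Lemma 7(a). The gap is convex on $\mathcal A$, so the same bound holds for the average. ∎

#### 3.2.2 Implementing a Phase

A phase has $\tilde O(m)$ steps, and we can afford only $\tilde O(n)$ time for each. This is too little to form $d^t$ from the decomposition of Lemma 5. We therefore keep $d^t$ and $\theta$ implicit and look only at groups of coordinates that have moved.

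Let $\kappa\in[1,n]$ be an integer upper bound on $|T|$. Partition the indices into $\kappa$ groups of size at most $\lceil n/\kappa\rceil$. Let $\Phi$ be block diagonal, with a random sign matrix of $O(\log(nL))$ rows for each group. We say that $\Phi$ is *accurate* for a phase if it estimates within a factor of two the norm of every group's part of every vector

$$v^J=h\sum_{t\in J}d^t,\qquad J\text{ dyadic}.$$

**Lemma 9.** *If $\Phi$ is accurate, the phase can be executed from the table in time $\tilde O(mn+n\kappa^{\omega-1})$.*

*Proof.* Apply Lemma 5 to the stored matrix for the current level. The matrix $\Phi$ has $\tilde O(\kappa)$ rows and $\tilde O(n)$ nonzero entries. We can thus form $\Phi V$ and then $(\Phi V)W$ in time $\tilde O(n\kappa^{\omega-1})$.

Write $z=x^\circ+s^\circ-\xi-\sigma$. We maintain the three vectors

$$a=\sigma-s^\circ+P_1z,\qquad Wz,\qquad(\Phi VW)z.$$

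A refresh changes one coordinate of $\xi$ and $\sigma$, so it updates these vectors in time $\tilde O(n)$. By (4),

$$d=a+V(Wz),\qquad \Phi d=\Phi a+(\Phi VW)z.$$

In each step we record the running sums of $a$, $Wz$, $\Phi d$, $\xi$, $\sigma$ and $e^\phi$, in time $\tilde O(n)$. From these records, the sum of $d_j$ over any interval of steps takes $O(\kappa)$ time. In particular, we can evaluate one $\theta_j$ in time $O(\kappa)$, and one group's part of $v^J$ in time $O(n)$.

There are at most $2\tau$ dyadic intervals. When an interval $J$ ends, we compute in time $\tilde O(n)$, for every group $C$, the estimate of $\|v^J_C\|$ and the number $u_C=\max_{j\in C}u(\phi_j)$. If the estimate is at least $\delta/(2\sqrt{u_C})$, we evaluate $v_C^J$ exactly. By accuracy, this finds every index that $J$ requires us to refresh.

Each evaluated group has $\|v_C^J\|\ge\delta/(4\sqrt{u_C})$. By Cauchy–Schwarz and Lemma 7(a), the number of such groups is at most

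$$\frac4\delta\sum_C\sqrt{u_C}\,\|v_C^J\|\le\frac4\delta\sqrt{1.25B}\,\|v^J\|.$$

The same calculation with single indices bounds the number of refreshes caused by $J$. Each step lies in at most $1+\log_2\tau$ dyadic intervals, so Lemma 7(b) gives

$$\sum_J\|v^J\|\le(1+\log_2\tau)\cdot400M\sqrt{10m}=\tilde O(\sqrt m).$$

There are therefore $\tilde O(m)$ group evaluations and refreshes, each costing $\tilde O(n)$. Since (4) is affine, $(\bar x,\bar s)$ is the corrected pair of $(\bar\xi,\bar\sigma)$, which takes $O(n^2)$ time. ∎

#### 3.2.3 Proof of Theorem 3

Two issues remain. The set $T$ grows in every phase, and the output of a phase can have negative entries comparable to its units. We handle the first by periodically pruning $T$ and the second by averaging across phases.

Let $G$ be the power of four with $200m\le G<800m$, and put

$$\nu=\lceil\log_{1.2}G\rceil+5=O(\log n),\qquad N=\lceil\log_2(4B^2R^3/\epsilon)\rceil=O(L).$$

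> **Algorithm 2: Solve**
>
> 1. Start with $T=\emptyset$ and the predicted scaling at level $R^2$. Let $(x,s)$ be the corrected pair of $\xi=\sigma=0$, in the original coordinates.
> 2. Repeat for $N$ rounds:
>    - Set $\pi\gets1/(4G)$.
>    - Do the following $\nu$ times. Run a phase, set $(x,s)\gets(1-\pi)(x,s)+\pi(\bar x,\bar s)$, and set $\pi\gets\min\{1.2\pi,1/4\}$.
>    - *Prune.* Set $\mu\gets G\mu$ and $T\gets\{j:w_j<\hat w_j/(100m)\}$. Then set $w_j\gets2w_j$ for $j\in T$ and $w_j\gets\hat w_j$ for $j\notin T$.
> 3. Return $(x,s)$.

A round multiplies the level by $G4^{-\nu}\le1/2$. All levels have the form $R^24^{-i}$ with $0\le i\le N\nu$, so they appear in the table.

The initial state is valid. The named variables contribute at most $2m$ to its size, and each other variable has unit at least $2R$.

**Lemma 10.** *Pruning a valid state gives a valid state with $|T|\le k$. If $\mu'$ is the new level, then the new units satisfy $X'\le GX+2R\mu'$ and $S'\le GS+2R\mu'$.*

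*Proof.* Before pruning, the named variable of index $j$ has scaled optimal value $2\rho_j\hat w_j/w_j\le100m$. If $w_j<\hat w_j/(100m)$, this forces $\rho_j<1/2$. So only wrong indices remain in $T$. Their two units are multiplied by $2$ and $G/2$.

For any other index, the named variable now contributes $2\rho_j$ to the size, and its unit has grown by a factor of at most $100m$. The other unit changes from $\mu/w_j\le100m\mu/\hat w_j$ to $G\mu/\hat w_j$. It at least doubles, and its new value is at most $2R\mu'$.

This proves the bounds on the units. The new size is at most $50m+2m$. ∎

By Lemmas 8 and 10, the state is valid at the start of every phase.

**Lemma 11.** *Algorithm 2 returns an $\epsilon$-solution.*

*Proof.* The pair $(x,s)$ always lies in $\mathcal A$. Put $\Delta_i=2^{2-i}B^2R^3$. We show that after $i$ rounds,

$$x\ge\frac X{4G}-\Delta_i,\qquad s\ge\frac S{4G}-\Delta_i,\qquad\langle x,s\rangle\le\Delta_i.$$

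This suffices, since $\Delta_N\le\epsilon$.

The initial pair is $(d,-d)$ in scaled coordinates, with $\|d\|\le100m$ by Lemma 4. Its gap is nonpositive and all units are at most $2R^3$. This proves the claim for $i=0$.

Suppose that $x\ge\pi X-\Delta$ before a phase. Since $\pi\le1/4$, Lemma 8 gives

$$(1-\pi)x+\pi\bar x\ge\pi(0.75X+\bar x)-(1-\pi)\Delta\ge1.2\pi X'-(1-\pi)\Delta.$$

So the same inequality holds after the phase, with the updated $\pi$ and with $\Delta$ multiplied by $1-\pi$.

The last five phases of a round have $\pi=1/4$, and $(3/4)^5<1/4$. Hence $x\ge X/4-\Delta_i/4$ just before the pruning in round $i+1$. All levels in this round are at most $2^{-i}R^2$. By Lemma 10, after pruning we have

$$x\ge\frac{X'}{4G}-\frac{\Delta_i}4-2^{-i}R^3\ge\frac{X'}{4G}-\Delta_{i+1}.$$

The argument for $s$ is identical.

The new pair is a convex combination of the old pair, with weight at most $1/4$, and the outputs of the phases. By Lemma 8 and convexity, its gap is at most $\Delta_i/4+2^{-i}R^2B^2\le\Delta_{i+1}$. ∎

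*Proof of Theorem 3.* The table holds $O(L\log n)$ matrices, which gives the preprocessing bounds.

By Lemmas 7(c) and 10, we always have $|T|\le K+1000KM\nu$. We can therefore take $\kappa=\tilde O(K)$ in Lemma 9.

Algorithm 2 is deterministic, so its vectors $v^J$ do not depend on $\Phi$. Over the whole run there are $\mathrm{poly}(n)\cdot L$ norms to estimate. By a union bound, $\Phi$ is accurate for all phases with probability at least $1/2$. In that case the implementation follows Algorithm 2 exactly and takes time

$$\tilde O\big((mn+nK^{\omega-1})L\big).$$

We stop any run that exceeds this time or the bound on $|T|$. We check every output, and restart with fresh randomness if it is not an $\epsilon$-solution.

To remove the knowledge of $m$ and $K$, interleave the runs for $O(\log^2n)$ geometrically spaced guesses and return the first verified output. If $\Lambda\le n$, some guess has $\Lambda n\le m\le2\Lambda n$ and $k\le K\le2k+1$. This gives the first term of the minimum.

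We also interleave a run that ignores the prediction. It starts with $T=\{1,\dots,n\}$, $X=S=R\mathbf 1$ and $m=K=n$, which is a valid state. It never prunes, and it computes $P$ from scratch in each phase. The shifts vanish, so the terms involving $\rho_j$ and $k$ disappear from the analysis. This run returns an $\epsilon$-solution in time $\tilde O(n^\omega L)$. That is the second term of the minimum, and it also covers the case $\Lambda>n$. ∎

#### 3.2.4 Exact Solutions

For a nondegenerate program, the final scaling reveals the optimal basis.

**Corollary 12.** *Suppose that the instance has an optimal basis $J^*$ with $x_j^*\in[1/R,R]$ for $j\in J^*$ and $s_j^*\in[1/R,R]$ for $j\notin J^*$. Then $(x^*,s^*)$ can be computed exactly within the time bound of Theorem 3, with $L=O(\log(nR))$, after polynomial-time preprocessing.*

*Proof.* Take $\epsilon=1/R$. The final level is at most $2^{-N}R^2<(100mR)^{-2}$. Validity gives $X_j\ge1/(100mR)$ for $j\in J^*$ and $S_j\ge1/(100mR)$ for $j\notin J^*$. Therefore $J^*=\{j:X_j>S_j\}$.

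Let $\hat J$ be the support of $\hat x$. Every index in the symmetric difference of $\hat J$ and $J^*$ is wrong. During preprocessing, greedily find a basis $J_0$ that has the largest possible intersection with $\hat J$, and store $A_{J_0}^{-1}$ and $A_{J_0}^{-1}A$. This basis is at least as close to $\hat J$ as $J^*$ is, so $|J^*\setminus J_0|\le k$.

After reordering, $A_{J_0}^{-1}A_{J^*}$ differs from the identity in at most $k$ columns. The primal and dual basic solutions thus take $O(n^2+k^\omega)$ time to compute. In the interleaving, we accept a run only if its basic solutions are both feasible, which certifies optimality. ∎

### 3.3 Learning the Prediction (Learning)

Let $\mathcal D$ be a distribution over instances $(b,c)$, each with a designated optimal pair whose entries are at most $R$. A training sample is an instance together with this pair.

Let $k_0=n^{1/(\omega-1)}$. The *loss* of a prediction on an instance is

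$$\ell=1+\sum_j\ell_j,\qquad \ell_j=\min\Big\{\frac{\rho_j}n,\sqrt n\Big\}+\frac{\mathbf 1[\rho_j<1/2]}{k_0}.$$

The running time in Theorem 3 is $\tilde O(\ell^{\omega-1}n^2L)$. Indeed, if no minimum is attained at $\sqrt n$, then $\ell=\Lambda+k/k_0$, and $nk^{\omega-1}=n^2(k/k_0)^{\omega-1}$. Otherwise $\ell\ge\sqrt n$, so $\ell^{\omega-1}n^2\ge n^\omega$.

Let $\ell^*$ be the infimum of $\mathbb E_{\mathcal D}[\ell]$ over all predictions.

**Theorem 13.** *For any $p\in(0,1)$, a polynomial-time algorithm uses $O(n^{1.5}\log(2n\log_2(R)/p))$ samples and, with probability at least $1-p$, returns a prediction with $\mathbb E_{\mathcal D}[\ell]\le8\ell^*$. For this prediction and any $\zeta\in(0,1)$, at least a $1-\zeta$ fraction of instances from $\mathcal D$ are solved in expected time $\tilde O((\ell^*/\zeta)^{\omega-1}n^2L)$.*

*Proof.* For each index, consider the $O(\log R)$ candidates that name either $x_j$ or $s_j$ and guess a power of two in $[1/R,R]$. Choose the candidate with the smallest sample average of $\ell_j$. Any combination of these choices is a prediction, since no feasibility is required.

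Each $\ell_j$ lies in $[0,2\sqrt n]$. Suppose that a candidate has mean $a$, and has average $\hat a$ over $r$ samples. The multiplicative Chernoff bounds give

$$a/2-1/n\le\hat a\le2a+1/n$$

except with probability at most $2\exp(-r/(6n^{1.5}))$. For the stated sample size, this holds for all indices and candidates with probability at least $1-p$. The chosen candidate then has mean at most four times that of the best candidate, plus $4/n$.

Rounding an arbitrary guess down to a power of two multiplies $\rho_j$ by a number in $[1,2)$, so it at most doubles $\ell_j$. Summing over $j$ gives

$$\mathbb E[\ell]\le1+8(\ell^*-1)+4\le8\ell^*.$$

The last claim follows from Markov's inequality. ∎

## 4 Extending to Quadratic Programming

Fix a positive semidefinite matrix $Q$ along with $A$, and consider

$$\min\{\tfrac12x^\top Qx+c^\top x: Ax=b,\ x\ge0\}.$$

Families with fixed $(A,Q)$ and varying $(b,c)$ arise, for example, in model predictive control. Let $\mathcal A$ now consist of the pairs with $Ax=b$ and $s=c+Qx-A^\top y$ for some $y$. Optimal pairs, $\epsilon$-solutions and predictions are defined as before. By convexity, (2) holds with the quadratic objective in place of $c^\top x$.

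**Theorem 14.** *Theorems 3 and 13 hold for convex quadratic programs with fixed $A$ and $Q$.*

*Proof.* The proofs use three facts about $\mathcal A$: inequality (1), a point of $\mathcal A$ computable in $O(n^2)$ time, and a matrix $P$ satisfying (3) that is independent of $(b,c)$ and computable in $O(n^\omega)$ time. They never use that $P$ is a projection.

Inequality (1) holds because its left side equals $(x-x')^\top Q(x-x')$. For the point of $\mathcal A$, take any solution of $Ax^\circ=b$ and set $s^\circ=c+Qx^\circ$.

The linear space parallel to $\mathcal A$ has dimension $n$ and does not depend on $(b,c)$. In scaled coordinates, the map $(x,s)\mapsto x+s$ is injective on it, since $s=-x$ and (1) force $x=0$. Write a basis of this space as two $n\times n$ blocks $Y_x$ and $Y_s$. Then $Y_x+Y_s$ is invertible, and $P=Y_s(Y_x+Y_s)^{-1}$ satisfies (3). Both the basis and $P$ take $O(n^\omega)$ time to compute. ∎

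## 5 Conclusion and Future Work

We showed that a rough, learnable prediction reduces the cost of dense linear and convex quadratic programming from matrix multiplication time to nearly linear time. The prediction determines which inverses to compute during training, and its errors are found and repaired at low rank.

Several questions remain. One is whether the term $nk^{\omega-1}$ can be lowered to $k^\omega$, the cost of a linear program on the wrong indices alone. Another is whether a predicted basis, with no magnitudes, is enough to beat $n^\omega$. Finally, our bounds count exact arithmetic operations, our constants are large, and we have run no experiments. A finite-precision analysis and a practical version of the method are both open.

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.

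[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.

[3] J. van den Brand. A deterministic linear program solver in current matrix multiplication time. SODA 2020.

[4] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.

[5] J. Chen, S. Silwal, A. Vakilian, F. Zhang. Faster fundamental graph algorithms via learned predictions. ICML 2022.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[8] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC 2019.

[9] S. Davies, B. Moseley, S. Vassilvitskii, Y. Wang. Predictive flows for faster Ford–Fulkerson. ICML 2023.

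[10] M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Faster matchings via learned duals. NeurIPS 2021. arXiv:2107.09770.

[11] S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. STOC 2021.

[12] J. Gondzio. Warm start of the primal-dual method applied in the cutting-plane scheme. *Math. Program.*, 1998.

[13] S. Jiang, Z. Song, O. Weinstein, H. Zhang. Faster dynamic matrix inverse for faster LPs. arXiv:2004.07470, 2020.

[14] M. Khodak, M.-F. Balcan, A. Talwalkar, S. Vassilvitskii. Learning predictions for algorithms with predictions. NeurIPS 2022.

[15] J. Kivinen, M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*, 1997.

[16] V. Klee, G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[17] Y. T. Lee, S. S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.

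[18] S. Misra, L. Roald, Y. Ng. Learning for constrained optimization: identifying optimal active constraint sets. *INFORMS J. Comput.*, 2022.

[19] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[20] F. Parker, D. A. Ripsman, E. Springer, K. Ghobadi. Learning warm starts for the simplex method from measured solver cost. arXiv:2610.20892, 2026.

[21] F. Permenter. Log-domain interior-point methods for convex quadratic programming. arXiv:2212.02294, 2022.

[22] S. Sakaue, T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. NeurIPS 2022.

[23] S. Sakaue, T. Oki. Generalization bound and learning methods for data-driven projections in linear programming. NeurIPS 2024.

[24] R. Sambharya, G. Hall, B. Amos, B. Stellato. Learning to warm-start fixed-point optimization algorithms. *J. Mach. Learn. Res.*, 2024.

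[25] B. Stellato, G. Banjac, P. Goulart, A. Bemporad, S. Boyd. OSQP: an operator splitting solver for quadratic programs. *Math. Program. Comput.*, 2020.

[26] Y. Ye, O. Bennouna. Solving linear and integer programs faster using data. arXiv:2605.25635, 2026.

[27] E. A. Yıldırım, S. J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM J. Optim.*, 2002.

[28] Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
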